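\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Kb}{\bar K}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{\bf Recovering Most of Any Absorbing Markov Chain from
Co-Occurrences, up to Block Reversal, in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A co-occurrence lists the vertices visited by a random walk, with
multiplicity but without order. Rabbat, Figueiredo and Nowak proposed
to infer networks from such data by expectation-maximization, which
carries no guarantee of finding the network. We give an algorithm with
a recovery guarantee for every absorbing Markov chain, meaning a walk
whose chance of stopping depends only on its current vertex. One
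ambiguity is unavoidable: if a block of vertices is entered and left
without memory, then the motion inside it can be reversed undetectably.
For $n$ vertices and mean walk length at most $L$, we show that
$(nL/\delta)^{O(\epsilon^{-1}\log n)}$ observations and operations
recover the law of the \emph{ordered} walk on all but $\epsilon n$
vertices, up to such reversals and total variation error $\delta$. No
assumption of genericity, sparsity, mixing or separation is made. The
quasi-polynomial cost is necessary. For fixed $\epsilon<1/8$ and a
suitable inverse polynomial $\delta$, every estimator needs
$n^{\Omega(\log n)}$ observations in the worst case, and
$n^{\Omega(n)}$ if no vertex may be omitted. When each co-occurring pair
of vertices has a preferred order, with relative margin $\rho$, a
variant of the algorithm omits no vertex and runs in time polynomial in
$nL/(\rho\delta)$.
\end{abstract}

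\section{Recovering a Network from Unordered Observations}

It is often easier to learn which elements of a network took part in a
transmission than to learn the order in which they did so. Sensors in a
communication network may lack a common clock, and a biological assay
may name the members of a pathway without sequencing them. Rabbat,
Figueiredo and Nowak \cite{rfn} called such observations
\emph{co-occurrences}. They modelled each one as a shuffled sample of a
Markov chain, and asked for the chain, and hence the network, to be
recovered. This paper studies the questions behind that proposal. How
much of an arbitrary network can be recovered, from how many
observations, and with how much computation?

Early methods were heuristics built on pairwise frequencies
\cite{kubica,rabbat05}. The expectation-maximization (EM) algorithm of
\cite{rfn} climbs a non-concave likelihood. The theorems there control
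the Monte Carlo error of its iterations, but do not compare its output
with the true network. Gripon and Rabbat \cite{gripon} characterized the
undirected graphs that a greedy rule recovers from all of their
three-vertex paths. Recently, Pemmasani \cite{pemmasani} determined which
irreducible continuous-time chains have the same occupation law. The
ambiguities are reversals of blocks of states, and the proof uses the
classification of matrices with equal principal minors
\cite{loewy,cggr}. Aravind \emph{et al.}~\cite{aravind} gave a
polynomial-time algorithm for the related problem of reconstructing a
matrix $M$, up to that equivalence, from evaluations of $\det(M+Y)$ at
diagonal matrices $Y$.

These algebraic results assume exact data. With samples, one cannot tell
whether a submatrix has rank one or only nearly so, and the set of
possible answers depends on which is the case. A common remedy, used for
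example for determinantal point processes \cite{urschel}, is to assume
that the relevant quantities are zero or well separated from zero. We
know of no published finite-sample recovery guarantee from
co-occurrences that covers all chains.

We give such a guarantee for absorbing chains, with repeated visits
counted. The class includes walks that end on reaching a destination,
and the model of \cite{rfn} with geometrically distributed lengths. Up
to block reversals, our algorithm recovers the ordered dynamics on all
but an $\epsilon$ fraction of the vertices. For fixed $\epsilon$,
polynomial mean length and inverse polynomial error, its time and sample
size are $n^{O(\log n)}$. For small fixed $\epsilon$ we prove a matching
lower bound on the sample size, up to the constant in the exponent. We
also prove that omitting some vertices is necessary to avoid an
exponential cost.

The approach can be pictured as follows. Third moments of the visit
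counts reveal how strongly two vertices prefer one order, but not which
order they prefer. The task is therefore to make many unknown signs
agree with one another. Some triples of vertices pass a sign from one
pair to the next. We discard a tiny random share of the observations,
which perturbs the chain just enough to make such triples appear
wherever they are needed. The signal that they pass on may weaken by a
polynomial factor at each step. We follow it for
$O(\epsilon^{-1}\log n)$ steps, and delete a few vertices so that the
signs left undetermined correspond to block reversals.

Several ingredients have precedents. Aravind \emph{et al.}~\cite{aravind}
use a random diagonal shift to remove accidental rank-one submatrices;
our rejection step is a quantitative version that can be applied to
samples. Passing signs through triples adapts Gallai's theory of
transitive orientations \cite{gallai}. The choice of vertices to delete
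is in the spirit of region growing \cite{leighton}.

Section~\ref{sec:model} defines the model and the goal.
Section~\ref{sec:alg} describes the algorithm, and
Section~\ref{sec:main} states the upper and lower bounds.
Section~\ref{sec:disc} lists limitations and open problems. The proofs
are in the appendices.

\section{Problem Formulation}
\label{sec:model}

Let $V$ be a set of $n\ge2$ vertices. A \emph{chain} $\theta=(\pi,A)$
starts at $i$ with probability $\pi_i$, moves from $i$ to $j$ with
probability $A_{ij}$, and stops at $i$ with probability
$\beta_i=1-\sum_jA_{ij}$. With probability $1-\sum_i\pi_i$ the walk is
empty. The links of the network are the pairs with $A_{ij}>0$. We assume
that the walk $z=(z_1,\dots,z_\ell)$ has mean length at most a known
$L\ge1$.

A \emph{co-occurrence} is a uniformly shuffled copy of $z$, or
equivalently the vector $\nu$ of visit counts. We observe independent
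co-occurrences. If $\beta_i$ is constant, their likelihood given their
lengths is that of \cite{rfn}. If the walk never repeats a vertex, a
co-occurrence is simply a set.

The \emph{distance} between two chains is the total variation distance
between the laws of their ordered walks. For $U\subseteq V$, erasing from
the walk all vertices outside $U$ gives another chain, the
\emph{restriction} $\theta|_U$.

Let $u_i=\E\nu_i$; vertices with $u_i=0$ are ignored in all formulas.
Place a dummy vertex $0$ at both ends of the walk, and let $F_{ij}$ be
the expected number of steps from $i$ to $j$. The empty walk has
probability $F_{00}$, and any other walk has probability
\begin{equation}\label{eq:weight}
 \frac{F_{0z_1}F_{z_1z_2}\cdots F_{z_\ell0}}{u_{z_1}\cdots u_{z_\ell}}.
\end{equation}
Call $X\subseteq V$ a \emph{block} if the traffic leaving it and the
traffic entering it each have rank at most one:
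\begin{equation}\label{eq:block}
 F_{iy}=p_iq_y,\qquad F_{yi}=r_yv_i
 \qquad\big(i\in X,\ y\in(V\setminus X)\cup\{0\}\big).
\end{equation}
Normalize so that $\sum_ip_i=\sum_iv_i$. To \emph{reverse} the block,
transpose $F$ on $X\times X$ and exchange $p$ with $v$. By
\eqref{eq:weight}, the result is a chain whose walk is the old walk with
each maximal run in $X$ read backwards. Its co-occurrences have exactly
the same law. The set $V$ is always a block, which gives time reversal.
So is any subnetwork with a single entrance vertex and a single exit
vertex. The operation is the form taken here by the cut-transpose of
\cite{cggr}; compare \cite{pemmasani}.

Two chains are \emph{equivalent} if a sequence of block reversals leads
from one to the other. An \emph{$(\epsilon,\delta)$-reconstruction} of
$\theta$ is a set $V'\subseteq V$ with $|V\setminus V'|\le\epsilon n$,
together with a chain $\widehat\theta$ on $V'$ that is equivalent to some
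chain within distance $\delta$ of $\theta|_{V'}$.

\section{An Algorithm for Reconstructing a Chain from Shuffled Walks}
\label{sec:alg}

The inputs are $L$, $\epsilon\in[0,1]$, $\delta\in(0,1)$ and a
probability vector $w$ on $V$ that says how costly it is to omit each
vertex. Put
\[
 B=100nL/\delta,\qquad
 k=\min\big\{n,\lceil2\epsilon^{-1}\log_2(2n)\rceil\big\},
\]
with $k=n$ if $\epsilon=0$. We use the tolerances
\[
 \gamma=B^{-c_1},\qquad \eta=B^{-c_2},\qquad
 \tau_r=\tfrac{\gamma}{8}B^{-c_3r}\ \ (0\le r\le k),\qquad
 \tau=B^{-c_4k}.
\]
Each $c_j$ is an absolute constant, large in terms of the earlier ones.

\subsection{The Kernel of a Chain}

The \emph{kernel} of a chain is $K=(I-A)^{-1}\diag(u)^{-1}$. Thus
$K_{ij}$ is the expected number of visits to $j$ by a walk started at
$i$, divided by $u_j$. The kernel of $\theta|_U$ is the principal
submatrix $K_U$. With $M=K^{-1}$, the chain is recovered from
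\begin{equation}\label{eq:F}
 F_{ij}=u_i\ind{i=j}-M_{ij},\quad F_{i0}=(M\one)_i,\quad
 F_{0j}=(\one^\top M)_j,\quad F_{00}=1-\one^\top M\one .
\end{equation}
For any positive $u$ and invertible $K$, equations \eqref{eq:F} and
\eqref{eq:weight} assign a real weight to each walk. We denote these
weights by $\mu_{u,K}$.

Let $W=K-\diag(u)^{-1}$, and write $W=S+D$ with $S$ symmetric and $D$
antisymmetric. Let $\Psi(i_1,\dots,i_r)$ be the expected number of
$r$-tuples of distinct times at which the walk is at $i_1,\dots,i_r$,
divided by $u_{i_1}\cdots u_{i_r}$. The number of tuples is a function of
$\nu$. Sorting the times and using the Markov property gives Kac's moment
formula (see \cite{fitz}): $\Psi$ is the sum of
$W_{j_1j_2}\cdots W_{j_{r-1}j_r}$ over the $r!$ orderings of its
arguments. In particular,
\begin{gather}
 \Psi(a,b)=2S_{ab},\qquad
 \tfrac12\Psi(a,b,c)=S_{ab}S_{bc}+S_{bc}S_{ca}+S_{ca}S_{ab}+Q_{abc},
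 \label{eq:mom}\\
 Q_{abc}=D_{ab}D_{bc}+D_{bc}D_{ca}+D_{ca}D_{ab}.\nonumber
\end{gather}
Since $Q_{aba}=-D_{ab}^2$, the first three moments of $\nu$ determine
$u$, $S$, $Q$ and every $|D_{ab}|$. Only the signs of $D$ are missing.

A vertex $c$ \emph{distinguishes} two other vertices $a,b$ in a matrix
$K$ if $(K_{ac},K_{ca})\ne(K_{bc},K_{cb})$. A set $X$ is a \emph{module}
if no vertex outside it distinguishes two of its members.
\emph{Reversing} a module means transposing $K_X$. We write $K\sim K'$ if
a sequence of module reversals turns $K$ into $K'$.
Proposition~\ref{prop:module} shows that modules of a kernel are the
blocks of its chain.

\subsection{Discarding a Few Observations}

First take $B^4$ observations, and set aside the \emph{rare} vertices,
those seen in less than a fraction $\delta/(10n)$ of them. They will
belong to $V'$ but carry no traffic in $\widehat\theta$. Erase them from
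all further observations.

For each other vertex, draw $\lambda_i$ independently and uniformly from
$\{\eta j/B^{10}:0\le j<B^{10}\}$. Keep each further observation with
probability $\prod_i(1+\lambda_i)^{-\nu_i}$. The kept observations are
co-occurrences of a slightly different chain. From now on, $u,K,S,D,Q$
refer to that chain. Using \eqref{eq:mom}, estimate all the numbers
$u_a$, $1/u_a$, $S_{ab}$, $|D_{ab}|$ and $Q_{abc}$ to within $\tau^3$.

\subsection{Rounding and Linking}

To \emph{round a list at gap $g$}, sort it, split it wherever consecutive
numbers differ by more than $g$, and replace each number by the smallest
in its piece.

Round the estimates of $S_{ab}\pm|D_{ab}|$, for $a\ne b$, at gap
$\gamma$. This defines a rounded value $\Kb_{ab}$ for each off-diagonal
entry of $K$. Let $\Kb_{aa}$ be the estimate of $K_{aa}$. The algorithm
knows each unordered pair $\{\Kb_{ab},\Kb_{ba}\}$, but not yet which
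value is which.

Next round the estimates of $|D_{ab}|$, together with $0$, at gap $\tau$.
The result $\chi(ab)$ is the \emph{color} of the pair $ab$. The pair is
\emph{strong} if $\chi(ab)\ge\tau_0$. Every pair with
$\Kb_{ab}\ne\Kb_{ba}$ is strong. A \emph{$\chi$-module} of a set $X$ is a
module of the symmetric matrix $\chi$ restricted to $X$.

Two pairs $ab$ and $ac$ are \emph{linked} if both have nonzero color and
$\chi(bc)$ differs from both colors. In that case the estimate of
$Q_{abc}$ reveals the sign of $D_{ab}D_{ac}$
(Proposition~\ref{prop:link}). The \emph{classes} of a set $X$ are the
connected components of the link relation on its pairs of nonzero color.
On each class, the signs of $D$ are thus known up to one common flip. The
\emph{span} of a class is the set of vertices in its pairs.

\subsection{The Contraction Scheme}

The algorithm maintains a set $X$, partitioned into weighted
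\emph{groups}. Initially $X$ consists of the vertices that are not rare,
and each $i$ is a group of weight $1+nw_i$. Every group will be a
$\chi$-module of $X$ containing no strong pair. Hence all pairs between
two given groups have the same color. The following steps are repeated
while $X$ contains a strong pair.

\begin{description}
\item[Step 1:] Let $X^*$ contain one vertex from each group. Among the
classes of $X^*$ that contain a strong pair, choose one with smallest span
$Y^*$. Suppose that $Y^*$ has a strong pair outside this class. Then $Y^*$
splits into parts such that its strong pairs are exactly the pairs
joining different parts (Proposition~\ref{prop:select}), and we replace
$Y^*$ by the union of two parts. In either case, let $Y$ be the union of
the groups that meet $Y^*$. The links determine $\Kb_Y$ up to
transposition.

\item[Step 2:] For $0\le r\le k$, join two groups in $Y$ when the color
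between them is at least $\tau_r$, and call the connected components
\emph{$r$-clusters}. To \emph{cut at level $r<k$}, keep one heaviest
$r$-cluster in each $(r+1)$-cluster and delete the others from $X$. Cut
at the level $r$ that deletes the least weight.

\item[Step 3:] For each remaining $r$-cluster $N$ with at least two
groups, record $\Kb_N$ up to transposition. \emph{Contract} $N$ by keeping
only one of its vertices, $a_N$, in $X$.

\item[Step 4:] Make what is left of $Y$ a single group. Give it the total
weight that $Y$ had before the cut.
\end{description}

At termination $\Kb_X$ is symmetric, and therefore known. Undo the
contractions in reverse order. If $a_N$ is present, \emph{substitute} the
recorded matrix for it: use that matrix inside $N$, and give every vertex
of $N$ the entries of $a_N$ towards and from the other vertices. If $a_N$
was deleted, omit $N$. This produces a matrix $\widehat K$ on a set $U$.
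Let $V'$ consist of $U$ and the rare vertices.

\subsection{Returning a Chain}

Let $\widehat u$ be the estimate of $u$. Some of the weights
$\mu_{\widehat u,\widehat K}$ may be negative. We return the chain
$\widehat\theta$ whose law is proportional to their absolute values.
Explicitly, form $F$ from $(\widehat u,\widehat K)$ by \eqref{eq:F} and
ignore the vertices that lie on no walk of nonzero weight. Solve
$\widehat u_ih_i=|F_{i0}|+\sum_{j\ne0}|F_{ij}|h_j$, and set
\[
 \widehat A_{ij}=\frac{|F_{ij}|h_j}{\widehat u_ih_i},\qquad
 \widehat\pi_i=\frac{|F_{0i}|h_i}{|F_{00}|+\sum_{j\ne0}|F_{0j}|h_j}.
\]

\section{Accuracy and Sample Complexity}
\label{sec:main}

Our main result is that the algorithm works for every chain.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$\theta$ be any chain on $n$ vertices with mean length at most $L$, and
let $k=\min\{n,\lceil2\epsilon^{-1}\log_2(2n)\rceil\}$. The algorithm
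uses at most $(nL/\delta)^{Ck}$ co-occurrences and arithmetic operations.
With probability at least $0.9$, it returns an
$(\epsilon,\delta)$-reconstruction of $\theta$ with
$\sum_{i\notin V'}w_i\le\epsilon$.
\end{thm}

The proof is in Appendix~\ref{app:main}. In particular, the
co-occurrence law of $\widehat\theta$ is within $\delta$ of the true law
on $V'$. The restriction $\theta|_{V'}$ contains every link of the
network between vertices of $V'$. Its other steps are shortcuts through
omitted vertices, and their expected number per walk is at most
$\sum_{i\notin V'}u_i$.

Vertices need to be omitted only when some pairs occur about equally
often in both orders. Let $E_{ij}=u_iu_jK_{ij}$ be the expected number of
pairs of times $s<t$ with $z_s=i$ and $z_t=j$, for $i\ne j$. Call a chain
\emph{$\rho$-oriented} if $|E_{ij}-E_{ji}|\ge\rho(E_{ij}+E_{ji})$ for all
$i\ne j$. For example, a chain on an acyclic network is $1$-oriented.

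\begin{thm}\label{thm:poly}
Given $\rho\in(0,1]$, a variant of the algorithm returns, with
probability at least $0.9$, a $(0,\delta)$-reconstruction of any
$\rho$-oriented chain of mean length at most $L$. It uses
$(nL/(\rho\delta))^{O(1)}$ co-occurrences and arithmetic operations.
\end{thm}

The proof is in Appendix~\ref{app:poly}. To see what a
$(0,\delta)$-reconstruction says about the graph, suppose that no chain
within distance $\delta$ of $\theta$ has a block of size between $2$ and
$n-1$. Suppose also that every link is used with probability more than
$2\delta$. Then the links that $\widehat\theta$ uses with probability
more than $\delta$ are exactly the true links, or exactly their
reversals.

The exponent in Theorem~\ref{thm:main} is not an artifact of the method.
The next bound applies to all estimators, including exact maximum
likelihood.

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let
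$m\ge2$ and $h\ge1$ be integers, $n=4m^h$, $0\le\epsilon<1/(4m)$ and
$\delta\le n^{-C}$. There are two chains on $n$ vertices, of mean length
less than $1$, such that any estimator that returns an
$(\epsilon,\delta)$-reconstruction of each with probability at least
$0.9$ needs at least $n^{h(m-1)/2}$ co-occurrences.
\end{thm}

The proof is in Appendix~\ref{app:lower}. To compare the bounds, let $L$
and $1/\delta$ be polynomial in $n$, with $\delta\le n^{-C}$, and let $n$
range over the sizes in Theorem~\ref{thm:lower}. Taking $m=2$ shows that,
for each fixed $\epsilon\in(0,1/8)$, the worst-case sample complexity is
$n^{\Theta(\log n)}$. Taking $h=1$ shows that for $\epsilon=0$ it is
$n^{\Theta(n)}$. In both cases our running time has the same form.

\section{Discussion and Open Problems}
\label{sec:disc}

For absorbing chains, all but a small fraction of any network can be
recovered from co-occurrences, up to block reversal, without searching
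over the orders of any observation. In the worst case, the obstacle to
doing so in polynomial time is a shortage of information.

Three limitations should be noted. First, we rely on the stopping rule
being Markov. General walks cut off at a prescribed length are not
covered, nor are observations that hide repeated visits. Second,
Theorem~\ref{thm:lower} concerns recovery of the ordered dynamics. It
leaves open whether the co-occurrence law alone can be learned in
polynomial time on all vertices. Third, the constants in our exponents
are large, and the algorithm is not offered as a practical replacement
for EM. When $\epsilon$ tends to zero, a factor of order
$\log(1/\epsilon)$ also remains between the exponents of the two bounds.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first relate modules to blocks. We then derive inequalities that hold
after the rejection step, and use them to justify linking and
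contraction. Finally we count the deleted vertices and bound the error.

\subsection{Modules and Blocks}

\begin{prop}\label{prop:module}
Let $u>0$, let $K$ have nonzero principal minors, and let $K'$ arise by
reversing a module $X$ of $K$. Then $K'$ has the same principal minors,
the matrix $F$ in \eqref{eq:F} has the form \eqref{eq:block}, and
$\mu_{u,K'}$ is the image of $\mu_{u,K}$ under reversal of the maximal
runs in $X$. Conversely, a block of a chain is a module of its kernel,
and reversing the block reverses the module.
\end{prop}

\begin{proof}
Write $K$ as below, with $P=K_X$. Put $p=P^{-1}\one$,
$v=(P^\top)^{-1}\one$, $s=\one^\top p=\one^\top v$ and
$R=(H-s\psi\phi^\top)^{-1}$. Then
\[
 K=\begin{pmatrix}P&\one\phi^\top\\ \psi\one^\top&H\end{pmatrix},\qquad
 K^{-1}=\begin{pmatrix}P^{-1}+(\phi^\top R\psi)\,pv^\top&-p\,\phi^\top R\\
 -R\psi\,v^\top&R\end{pmatrix}.
\]
On $X$, the row sums of $K^{-1}$ are a multiple of $p$ and the column
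sums are a multiple of $v$. This gives \eqref{eq:block}. Transposing $P$
exchanges $p$ and $v$ and preserves $s$, $R$ and the two multiples. So it
transposes $F$ on $X\times X$, exchanges $p$ and $v$ in \eqref{eq:block},
and changes nothing else. The claim about $\mu$ follows from
\eqref{eq:weight}. Also $\det K=\det P/\det R$ is unchanged, and the same
argument applies to each principal submatrix.

Now let $X$ be a block of a chain, and let $y\notin X$. The law of the
place to which the walk exits does not depend on its starting point
$i\in X$, so neither does $K_{iy}$. Every entry into $X$ has the same
law. Hence the expected number of visits to $i\in X$, starting from $y$ or
from $\pi$, is the expected number of entries times a factor that depends
only on $i$. This factor cancels in $K_{yi}$. Thus $X$ is a module, and
the computation above identifies the two reversals.
\end{proof}

\subsection{The Effect of Rejection}

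By Hoeffding's inequality, with probability at least $0.99$, each rare
vertex is visited with probability at most $\delta/(5n)$ and each other
vertex with probability at least $\delta/(20n)\ge5/B$. Erasing the rare
vertices therefore moves the chain by at most $\delta/5$. Let
$(\pi,A,\beta)$ now describe the restricted chain.

For any $\lambda$ with entries in $[0,\eta]$, an observation is rejected
with probability at most $\eta L\le1/B$. So rejection moves the law of the
walk by at most $1/B$. Put
\[
 \Gamma=(I+\diag(\lambda)-A)^{-1},\quad p^\top=\pi^\top\Gamma,\quad
 q=\Gamma\beta,\quad \Omega=1-\pi^\top\one+\pi^\top q .
\]
The kept walk is the chain with initial probabilities $\pi_iq_i/\Omega$
and transition probabilities $A_{ij}q_j/((1+\lambda_i)q_i)$. For this
chain,
\begin{equation}\label{eq:tilt}
 u_i=(1+\lambda_i)\frac{p_iq_i}{\Omega},\qquad
 K_{ij}=\frac{\Omega\,\Gamma_{ij}}{q_ip_j}.
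\end{equation}
In any chain $K_{ij}\le K_{jj}$, and $1/K_{jj}$ is the probability of
visiting $j$. Consequently
\begin{equation}\label{eq:bounds}
 u_i\ge1/B,\qquad \textstyle\sum_iu_i\le B,\qquad 0\le K_{ij}\le B .
\end{equation}
Define the rescaled derivative
$\partial_x=\frac{1+\lambda_x}{u_x}\frac{\partial}{\partial\lambda_x}$.
Since $\partial\Gamma_{ij}/\partial\lambda_x=-\Gamma_{ix}\Gamma_{xj}$,
differentiating \eqref{eq:tilt} gives
\begin{equation}\label{eq:deriv}
 \partial_xK_{ij}=K_{ij}(K_{ix}+K_{xj}-1)-K_{ix}K_{xj}.
\end{equation}
The matrix $K^\top$ satisfies the same identity.

Write $y\lesssim y'$ if $y\le B^{O(1)}y'$, where the constant does not
depend on $c_3$ or $c_4$.

\begin{prop}\label{prop:anti}
With probability at least $0.99$ over $\lambda$, we have
$|\partial_xg|\lesssim|g|$ for every vertex $x$ and every signed sum $g$
of at most four entries of $K$.
\end{prop}

\begin{proof}
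Fix all coordinates but $\lambda_x$. The quantities
$\Omega,\Gamma_{ij},q_i,p_j$ are ratios of affine functions of
$\lambda_x$ with a common denominator. By \eqref{eq:tilt}, $g$ is a ratio
of polynomials of degree at most $8$. If $g$ is not identically zero, then
$g'/g$ is a sum of at most $16$ terms $\pm1/(\lambda_x-\zeta)$ with
$\zeta\in\mathbb C$. At most $16$ grid points are at distance less than
$\eta/(2B^{10})$ from some $\zeta$. At all the others,
$|g'|\le32B^{10}|g|/\eta$. There are at most $81n^9$ choices of $(g,x)$,
so a union bound and \eqref{eq:bounds} finish the proof.
\end{proof}

By the moment formula and \eqref{eq:bounds}, $\E\ell^6\le B^{O(1)}$.
Chebyshev's inequality then shows that $(B/\tau)^{O(1)}$ observations
give all the required estimates with probability at least $0.98$. Assume
from now on that all these events occur. We then have
\[
 |\Kb_{ab}-K_{ab}|\le n^2\gamma,\qquad
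 \big|\chi(ab)-|D_{ab}|\big|\le n^2\tau .
\]
Off-diagonal entries of $K$ with different rounded values differ by at
least $\gamma/2$. Values of $|D|$ with different colors differ by at least
$\tau/2$, and a nonzero color implies $|D_{ab}|\ge\tau/2$.

Call a number \emph{large} if its absolute value is at least $\tau_k/2$.
Write $y\approx y'$ if $|y-y'|\le B^{O(k)}\tau^{\Omega(1)}$, with
constants that do not depend on $c_4$. Only a bounded number of such
estimates are ever chained together. We can therefore fix $c_4$ so that
every error denoted by $\approx$ is below $\tau_k/10$. In particular,
off-diagonal entries of $K$ related by $\approx$ have the same rounded
value.

Say that $c$ is \emph{neutral} to $a,b$ if $K_{ac}\approx K_{bc}$ and
$K_{ca}\approx K_{cb}$. Say that $c$ lies \emph{between} $a$ and $b$ if
$K_{ab}\approx K_{ac}\approx K_{cb}$ and
$K_{ba}\approx K_{bc}\approx K_{ca}$.

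\begin{prop}\label{prop:local}
Let $a,b,c,x$ be distinct.
\begin{enumerate}
\item[(a)] If $c$ distinguishes $a,b$ in $\Kb$, then
$|D_{ab}|\lesssim\max(|D_{ac}|,|D_{bc}|)$.
\item[(b)] If $|D_{ac}|\approx|D_{bc}|$ and one of $D_{ab},D_{ac}$ is
large, then $c$ is neutral to $a,b$ or lies between them.
\item[(c)] If $K_{ac}\approx K_{bc}$, then
$(K_{ax}-K_{bx})(K_{bc}-K_{xc})\approx0$. The same holds for $K^\top$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\sigma=S_{ac}-S_{bc}$, $f=D_{ac}-D_{bc}$ and $g=D_{ac}+D_{bc}$. From
\eqref{eq:deriv},
\begin{align*}
 \partial_cf&=(2S_{bc}-1)f+2\sigma D_{ac},&
 \partial_af&=(S_{ab}+S_{ac}-1)f+\sigma(D_{ac}-D_{ab}),\\
 \partial_cg&=(2S_{bc}-1)g+2\sigma D_{ac},&
 \partial_a\sigma&=(S_{ab}+S_{ac}-1)\sigma+f(D_{ac}-D_{ab}).
\end{align*}
Proposition~\ref{prop:anti} and \eqref{eq:bounds} now give
\begin{equation}\label{eq:three}
 |\sigma D_{ac}|\lesssim\min(|f|,|g|),\qquad
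 |\sigma D_{ab}|\lesssim|f|,\qquad
 |f(D_{ac}-D_{ab})|\lesssim|\sigma| .
\end{equation}

In (a), one of $|f|,|\sigma|$ is at least $\gamma/4$. Either way
$|D_{ab}|\lesssim|f|$, by \eqref{eq:bounds} or by \eqref{eq:three}.

In (b), we have $\min(|f|,|g|)\le\omega$ for a positive $\omega\approx0$.
If $|f|\le\omega^{1/3}$, then $\sigma\approx0$ by \eqref{eq:three}, and
$c$ is neutral. Otherwise $|g|\le\omega$ and
$|D_{ac}|\ge\omega^{1/3}/4$. Then \eqref{eq:three} gives
$|\sigma|\lesssim\omega^{2/3}$, and next
$|D_{ac}-D_{ab}|\lesssim\omega^{1/3}$. So
$D_{ab}\approx D_{ac}\approx D_{cb}$, and each has absolute value at least
$\tau_k/4$. The first inequality of \eqref{eq:three}, with $b$ and $c$
exchanged, gives $S_{ab}\approx S_{cb}$. Hence $c$ lies between $a$ and
$b$.

Part (c) follows from Proposition~\ref{prop:anti} and
\[
 \partial_x(K_{ac}-K_{bc})=(K_{ax}+K_{xc}-1)(K_{ac}-K_{bc})
 +(K_{ax}-K_{bx})(K_{bc}-K_{xc}).\qedhere
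\]
\end{proof}

\subsection{Linking}

\begin{prop}\label{prop:link}
If $ab$ and $ac$ are linked, the estimates determine the sign of
$D_{ab}D_{ac}$.
\end{prop}

\begin{proof}
Attach signs to the three estimated magnitudes so as to match the
estimate of $Q_{abc}$ best. The true signs match to within $O(B\tau^3)$.
Up to a common flip, any other choice changes exactly one sign. Changing
the sign of $D_{ab}$ alters $Q_{abc}$ by
$2|D_{ab}(D_{bc}+D_{ca})|\ge\tau^2/2$, because $\chi(ab)\ne0$ and
$\chi(bc)\ne\chi(ac)$. The same holds for $D_{ac}$. So the best choice is
correct up to a common flip and the sign of $D_{bc}$.
\end{proof}

We use the following classical facts \cite{gallai,seinsche}. Suppose that
a graph on at least two vertices and its complement are both connected.
Then the maximal proper modules of its adjacency matrix partition the
vertices. Let $H$ be the subgraph induced by one vertex from each part.
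Any two edges of $H$ are joined by a sequence of edges in which
consecutive ones form an induced path on three vertices. The same is true
in the complement of $H$. Moreover, $H$ contains an induced path on four
vertices.

\begin{prop}\label{prop:select}
Let $Y^*$ be a smallest span among the classes of $X^*$ that contain a
strong pair. Then $Y^*$ is a $\chi$-module of $X^*$, and one of the
following holds.
\begin{enumerate}
\item[(i)] All strong pairs in $Y^*$ lie in one class.
\item[(ii)] The set $Y^*$ splits into parts containing no strong pair, and
every pair joining two parts has one of two strong colors $s\approx t$.
\end{enumerate}
\end{prop}

\begin{proof}
We first note that
\begin{equation}\label{eq:star}
 \text{if $\chi(ab)\ne0$ and $ab$ is linked to neither $ac$ nor $bc$,
 then $\chi(ac)=\chi(bc)$.}
\end{equation}
Suppose instead that these colors differ, with $\chi(ac)\ne0$. As $ab$ and
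$ac$ are not linked, $\chi(bc)=\chi(ab)\ne0$. But then $ab$ and $bc$ are
linked.

A class forms a connected graph on its span, so by \eqref{eq:star} the
span is a $\chi$-module. A pair inside a $\chi$-module is never linked to
a pair that leaves it. Hence the span is the smallest $\chi$-module
containing any given pair of the class. It follows that no proper subset
of $Y^*$ is a $\chi$-module with a strong pair, and that the class of
every strong pair in $Y^*$ spans $Y^*$.

Suppose that there are two such classes, $\mathcal C$ and $\mathcal C'$.
The graph $\mathcal C$ on $Y^*$ is connected. So is its complement, which
contains $\mathcal C'$. Take the partition and a subgraph $H$ as above. By
\eqref{eq:star}, all non-edges of $H$ have one color. Changing one vertex
of $H$ preserves some non-edge, because a path on four vertices has two
disjoint non-edges. So all non-edges between parts have one color $t$. One
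of them belongs to $\mathcal C'$, so $t\ne0$. Now \eqref{eq:star} applies
with edges and non-edges exchanged, and all edges between parts have one
color $s$. Each part is therefore a $\chi$-module, and contains no strong
pair. Since both classes contain strong pairs, $s$ and $t$ are strong.

It remains to show that $s\approx t$. Take an induced path $a,b,c,d$, so
that $ab,bc,cd$ have color $s$ and $ac,ad,bd$ have color $t$. Apply
Proposition~\ref{prop:local}(b) to the vertex $b$ and the pair $a,c$, to
$c$ and $b,d$, to $a$ and $c,d$, and to $d$ and $a,b$. If any of these
vertices lies between its pair, then $s\approx t$. Otherwise all four are
neutral, and
\begin{align*}
 s_1&:=K_{ab}\approx K_{cb}\approx K_{cd},&
 t_1&:=K_{ac}\approx K_{ad}\approx K_{bd},\\
 s_2&:=K_{ba}\approx K_{bc}\approx K_{dc},&
 t_2&:=K_{ca}\approx K_{da}\approx K_{db}.
\end{align*}
Apply Proposition~\ref{prop:local}(c), with $x=d$, to
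$K_{ab}\approx K_{cb}$ and to its transpose. This gives
$(t_1-s_1)(s_1-t_2)\approx0$ and $(t_2-s_2)(s_2-t_1)\approx0$. So each
$s_i$ is approximately $t_1$ or $t_2$. As $|s_1-s_2|\approx2s$ is large,
we get $2s\approx|t_1-t_2|\approx2t$.
\end{proof}

The set $Y$ produced in Step~1 consequently satisfies
\begin{equation}\label{eq:Y}
 |D_{ac}|\approx|D_{bc}|\qquad(a,b\in Y,\ c\in X\setminus Y).
\end{equation}
If $ab$ and $ac$ are strong and $bc$ is not, then $ab$ and $ac$ are
linked. In case (i), this connects each strong pair in $Y$ to one in
$Y^*$. In case (ii), it connects all the strong pairs in $Y$ directly. In
both cases they lie in one class of $X$, so $\Kb_Y$ is known up to
transposition.

\subsection{Contraction}

A contracted set need not be a module of $\Kb$. On a directed path, for
instance, the algorithm may select two vertices that are not consecutive.
The next result shows that this does no harm.

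\begin{prop}\label{prop:series}
Let $N\subseteq X$. Suppose that whenever a vertex of $X\setminus N$
distinguishes two vertices of $N$ in $\Kb$, it lies between them. Then for
any $a_N\in N$, we have $\Kb_X\sim K'$, where $K'$ is obtained from
$\Kb_{(X\setminus N)\cup\{a_N\}}$ by substituting $\Kb_N$ for $a_N$.
\end{prop}

\begin{proof}
Throughout, distinguishing refers to $\Kb$. Suppose that $c$ distinguishes
$a,b$ and lies between them, so that $\Kb_{cb}\ne\Kb_{ca}$. We claim that
\begin{equation}\label{eq:inherit}
 \text{a fourth vertex $x$ that does not distinguish $a,b$ does not
 distinguish $a,c$.}
\end{equation}
Proposition~\ref{prop:local}(c), applied to $K_{ab}\approx K_{cb}$ and to
$K_{ba}\approx K_{ca}$, gives
\[
 (K_{ax}-K_{cx})(K_{cb}-K_{xb})\approx0,\qquad
 (K_{bx}-K_{cx})(K_{ca}-K_{xa})\approx0 .
\]
Since $\Kb_{xa}=\Kb_{xb}$, one of the second factors has absolute value at
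least $\gamma/2$. Hence $\Kb_{cx}=\Kb_{ax}=\Kb_{bx}$. The transposed
argument completes the proof of \eqref{eq:inherit}.

Write $a\to b$ if $\Kb_{ab}>\Kb_{ba}$. Let $Z$ be the set of vertices of
$X\setminus N$ that distinguish some pair in $N$. If $Z$ is empty, there is
nothing to prove. By hypothesis, each $c\in Z$ splits $N$ into nonempty
sets with $N_c^-\to c\to N_c^+$ and $N_c^-\to N_c^+$. All these pairs have
the same forward value and the same backward value.

The sets $N_c^-$ are nested, since otherwise some $a,b$ would satisfy both
$a\to b$ and $b\to a$. Any two splits thus separate a common pair, so the
two values do not depend on $c$. If $N_c^-\subsetneq N_{c'}^-$, choose
$a\in N_c^-$ and $b\in N_{c'}^-\setminus N_c^-$. Then \eqref{eq:inherit}
with $x=c'$ shows that $c\to c'$, again with the same values. Also by
\eqref{eq:inherit}, $N\cup Z$ is a module of $\Kb_X$.

So $N\cup Z$ is a sequence of pieces $N_0,Z_1,N_1,\dots,Z_j,N_j$, with one
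value on all forward entries between pieces and another on all backward
entries. Each piece is a module, as is the union of two consecutive
pieces. Reversing such a union and then each of its two pieces exchanges
the pieces. By such exchanges, move all the $N_i$ next to the one
containing $a_N$, keeping their relative order. The result is $K'$.
\end{proof}

We check the hypothesis for a cluster $N$ contracted in Step~3. As $N$
contains at least two groups, its vertices are connected by pairs of color
at least $\tau_r$. A vertex $c\notin N$ that distinguishes any pair in $N$
must distinguish one of these, say $ab$, and $|D_{ab}|\ge\tau_r/2$.

If $c\in Y$, then $c$ survived the cut, and so lies in a different
$(r+1)$-cluster. Thus $|D_{ac}|,|D_{bc}|\le2\tau_{r+1}$. For $c_3$ large,
this contradicts Proposition~\ref{prop:local}(a).

If $c\notin Y$, then $c$ lies between $a$ and $b$, by \eqref{eq:Y} and
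Proposition~\ref{prop:local}(b). Hence $\Kb_{ac}\ne\Kb_{ca}$ and
$|D_{ac}|\ge\gamma/4$. By \eqref{eq:Y}, $D_{a'c}$ is large for every
$a'\in N$. So Proposition~\ref{prop:local}(b) applies to $c$ and every pair
in $N$, as required.

Step~4 preserves the properties of groups. Each strong pair in $Y$ lies in
an $r$-cluster that was deleted or contracted, so the new group contains
none. In case (i) the new group is what remains of a $\chi$-module. In case
(ii), $Y$ is a single $0$-cluster and the new group is a single vertex.
Each round reduces the number of groups, so there are fewer than $n$ rounds.

The relation $\sim$ is preserved by restriction to a subset. It is also
preserved by substitution: reversing a module that contains $a_N$
corresponds to reversing its union with $N$ and then reversing $N$. After
substitution $N$ is a module, so it does not matter whether $\Kb_N$ or its
transpose was recorded. Backward induction over the contractions, using
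Proposition~\ref{prop:series}, now gives
\begin{equation}\label{eq:equiv}
 \widehat K\sim\Kb_U .
\end{equation}

\subsection{Omitted Vertices and Final Error}

If $k=n$, then for some $r<k$ the $r$-clusters and the $(r+1)$-clusters
coincide, and nothing is deleted. Otherwise, let $\mathrm{wt}$ denote
weight. A cut at level $r$ deletes a group $G$ only if its $(r+1)$-cluster
is at least twice as heavy as its $r$-cluster. This happens at no more than
$\log_2(\mathrm{wt}(Y)/\mathrm{wt}(G))$ levels. The best level therefore
deletes weight at most
\[
 \frac1k\sum_{G\subseteq Y}\mathrm{wt}(G)
 \log_2\frac{\mathrm{wt}(Y)}{\mathrm{wt}(G)} .
\]
The weight of a group is the total initial weight of all vertices ever
merged into it, whether or not they remain in $X$. For each original vertex
the logarithms telescope over the rounds, to at most $\log_2(2n)$. Every
omitted vertex is counted in the weight of some deleted group. Hence
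\[
 \sum_{i\notin V'}(1+nw_i)\le\frac{2n\log_2(2n)}{k}\le\epsilon n,
\]
which gives both bounds on $V\setminus V'$.

Next we compare $\bar\mu=\mu_{\widehat u,\Kb_U}$ with the probability law
$\mu=\mu_{u,K_U}$. The constants in this paragraph do not depend on
$c_1,\dots,c_4$. By \eqref{eq:F} and \eqref{eq:bounds}, the inverse of each
principal submatrix of $K$ has entries of absolute value at most $B$. So
for $c_1$ large, $\Kb$ has nonzero principal minors. Moreover, the initial,
transition, stopping and empty-walk weights of $\bar\mu$ are within
$\zeta=B^{O(1)}\gamma$ of those of $\mu$. Let $(\pi',A',\beta')$ be the
parameters of $\mu$. Expanding the product for each walk gives
\[
 \|\bar\mu-\mu\|_1\le\zeta+
 (\pi'+\zeta\one)^\top(I-A'-\zeta\one\one^\top)^{-1}(\beta'+\zeta\one)
 -\pi'^\top(I-A')^{-1}\beta' .
\]
The entries of $(I-A')^{-1}=K_U\diag(u)$ are at most $B^2$. So the series
converges and the right side is at most $B^{O(1)}\gamma$. This is at most
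$\delta/2$ for $c_1$ large. The law $\widetilde\theta$ proportional to
$|\bar\mu|$ is then within distance $\delta/2$ of $\mu$, and within
$\delta/2+1/B+\delta/5\le\delta$ of $\theta|_{V'}$.

Finally, follow the reversals in \eqref{eq:equiv}. By
Proposition~\ref{prop:module}, each one only permutes the weights of the
walks, so the total absolute weight stays finite. At each stage the
normalized absolute weights define a chain, whose traffic matrix is $|F|$
with rows and columns rescaled. Absolute values and rescaling preserve the
form \eqref{eq:block}. Each module reversal is therefore a block reversal
of these chains, and $\widehat\theta$ is equivalent to $\widetilde\theta$.

The algorithm uses $(B/\tau)^{O(1)}=(nL/\delta)^{O(k)}$ observations. After
the moments have been estimated, it needs a number of operations polynomial
in $n$ and $\log(1/\tau)$. \qed

\section{Proof of Theorem~\ref{thm:poly}}
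\label{app:poly}

Run the algorithm with $B=100nL/(\rho\delta)$ and $k=1$. Skip Step~2, and
contract all of $Y$ in Step~3. Groups are then always single vertices, and
nothing is deleted. We need only check the hypothesis of
Proposition~\ref{prop:series} for $N=Y$.

Before rejection, $|D_{ij}|\ge\rho S_{ij}$ for all $i\ne j$. By
\eqref{eq:bounds} and \eqref{eq:deriv}, rejection changes each entry of $K$
by at most $B^{O(1)}\eta$, with a constant independent of $c_2$. For $c_2$
large, this is at most $\rho\gamma/16$.

Suppose that $c\notin Y$ distinguishes $a,b\in Y$ in $\Kb$. Since $K\ge0$,
one of the four entries involved is at least $\gamma/2$. After exchanging
$a$ and $b$ if necessary, $K_{ac}+K_{ca}\ge\gamma/2$. Then
$|D_{ac}|\ge\rho\gamma/8$, which is large. By \eqref{eq:Y} and
Proposition~\ref{prop:local}(b), $c$ lies between $a$ and $b$. The rest of
Appendix~\ref{app:main} applies unchanged. \qed

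\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We construct two chains that are equivalent on every small set of vertices,
but far from equivalent on every large set.

\subsection{The Two Chains}

The vertices are the strings $x=(x_0,\dots,x_{h+1})$ with $x_0\in\{1,2\}$,
$x_1,\dots,x_h\in\{1,\dots,m\}$ and $x_{h+1}\in\{1,m\}$. View them as the
leaves of a tree of prefixes. The coordinate $x_0$ divides them into two
\emph{halves}. Two vertices are \emph{partners} if they differ only in the
last coordinate. Put $d=\lceil h(m-1)/2\rceil$, and call $x$ \emph{marked}
if $\sum_{t=1}^h(m-x_t)\ge d$. By the symmetry $x_t\mapsto m+1-x_t$, each
half contains at least $n/4$ marked vertices.

If $x$ and $y$ first differ at a position $t\le h$, set
\begin{equation}\label{eq:W}
 W^\pm_{xy}=\begin{cases}
 4+\ind{x_{t+1}=m}+\ind{y_{t+1}=m},&|x_t-y_t|=1,\\
 3,&|x_t-y_t|>1.\end{cases}
\end{equation}
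For marked partners $x,y$ with $x_{h+1}=1$, set $W^+_{xy}=2$ and
$W^+_{yx}=1$. Let $W^-$ have the same two values in the first half, and the
exchanged values in the second half. All other entries are $1$.

Let every $u_i$ equal $u=1/(100n^2)$, and put $K^\pm=u^{-1}I+W^\pm$. The
row and column sums of $uW^\pm$ are at most $6nu<1/100$. Therefore
$M=u(I+uW^\pm)^{-1}$ has positive row and column sums with total less than
$1$, and $uI-M=u^2W^\pm(I+uW^\pm)^{-1}$ has positive entries. So
\eqref{eq:F} defines chains $\theta^\pm$ with kernels $K^\pm$ and mean
length $nu<1$.

\subsection{The Observations Are Nearly Identical}

Let $|U|\le d$, and let $x\in U$ be marked and in the second half. There
are at least $d$ prefixes $(x_0,\dots,x_{t-1},j)$ with $1\le t\le h$ and
$x_t<j\le m$. Their subtrees are disjoint and avoid $x$, so one of them
misses $U$. For that $t$ and $j$, let
\[
 Z_x=\{y\in U:\ (y_0,\dots,y_{t-1})=(x_0,\dots,x_{t-1}),\ y_t<j\}.
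\]
This is a module of $K^+_U$. Indeed, a vertex with the same prefix and
$t$th coordinate above $j$ has entry $3$ with all of $Z_x$. A vertex with a
different prefix has a constant entry with $Z_x$, because no member of
$Z_x$ has $t$th coordinate $m$.

Any two sets $Z_x$ are nested or disjoint, and all lie in the second half.
Reversing the maximal ones turns $K^+_U$ into $K^-_U$. By
Proposition~\ref{prop:module}, $\theta^+|_U$ and $\theta^-|_U$ have the
same co-occurrence law. Hence all moments of $\nu$ of order at most $d$
agree under the two chains.

The moment formula gives
\[
 \E^\pm\prod_i\xi_i^{\nu_i}=1+\sum_{r\ge1}\ \sum_{i_1,\dots,i_r}
 u^r\,W^\pm_{i_1i_2}\cdots W^\pm_{i_{r-1}i_r}\prod_{j=1}^r(\xi_{i_j}-1).
\]
The terms with $r\le d$ agree. The $r$th term is a polynomial in $\xi$ whose
coefficients have absolute sum at most $(12nu)^r$. So the total variation
distance between the two co-occurrence laws is at most
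\begin{equation}\label{eq:tv}
 \sum_{r>d}(12nu)^r\le\tfrac12n^{-d}.
\end{equation}

\subsection{A Reconstruction Tells the Chains Apart}

Let $(V',\widehat\theta)$ be an $(\epsilon,\delta)$-reconstruction of one of
the chains $\theta^\pm$. Thus $\widehat\theta$ is equivalent to a chain
$\widetilde\theta$ within distance $\delta$ of $\theta^\pm|_{V'}$. Under
the latter, each vertex is visited with probability at least $u/2$, and the
transition matrix has row sums at most $1/2$. An initial probability is the
probability of an event. A transition probability from $i$ is the
conditional probability, given a visit to $i$, of the step after the first
visit. So the parameters of $\widetilde\theta$ are within $O(\delta/u)$ of
the true ones. For $C$ large, its kernel $\widetilde K$ is entrywise within
$1/4$ of $K^\pm_{V'}$.

Call a subtree \emph{empty} if it misses $V'$. Call $x$ \emph{good} if no
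ancestor of $x$ has an empty child. Every other vertex lies below the
parent of a maximal empty subtree, so there are at most $m\epsilon n<n/4$
such vertices. Hence each half contains a good marked vertex. That vertex
and its partner lie in $V'$. Fix one such pair in each half, by a rule that
depends only on $V'$.

Consider any matrix obtained from $\widetilde K$ by module reversals. The
values \eqref{eq:W} are symmetric, so its entries between non-partners are
still within $1/4$ of them. Let $Z$ be a module of this matrix that contains
one of the two fixed pairs, with good vertex $x$. We claim that for
$t=h,\dots,0$, the set $Z$ contains two vertices that agree with $x$ in
positions $0,\dots,t$, exactly one of which has next coordinate $m$.

For $t=h$, these are the partners. Assume the claim for some $t\ge1$, and
consider the vertices $y\in V'$ that first differ from $x$ at position $t$.
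Every value $y_t\ne x_t$ occurs, since $x$ is good. Those with
$|y_t-x_t|=1$ distinguish the two given vertices, and so lie in $Z$. Those
with $|y_t-x_t|=2,3,\dots$ then lie in $Z$ in turn, because each has an
entry near $3$ with $x$ and an entry at least $15/4$ with a vertex added
just before. So $Z$ contains vertices with this prefix and every value of
the $t$th coordinate. This proves the claim for $t-1$.

By the claim for $t=0$, every vertex of $V'$ in the other half
distinguishes two members of $Z$, and so belongs to $Z$. Thus a module
contains both fixed pairs or neither, and every reversal preserves their
relative orientation. By Proposition~\ref{prop:module}, the kernel of
$\widehat\theta$ has the same relative orientation as $K^\pm$. This
orientation differs between $K^+$ and $K^-$.

An estimator as in the theorem, using $T$ observations, therefore identifies
each of the two chains with probability at least $0.9$. By \eqref{eq:tv},
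this requires $\frac12Tn^{-d}\ge0.8$. Hence $T\ge n^d\ge n^{h(m-1)/2}$. \qed

\end{document}
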